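# Thresholding Bandit against an Oracle That Knows the Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the aggregate regret, or expected number of misclassified arms, of fixed-budget thresholding bandits. The LSA algorithm of Tao, Blanco, Peng and Zhou matches an oracle that knows how far each of the $K$ arms lies from the threshold. We ask whether a learner can match an oracle that knows the means themselves, up to their order. LSA may need $\Omega(K)$ times the budget of this oracle. For Bernoulli arms with means in $[1/4,3/4]$, we give an algorithm that matches it on every instance, up to constant factors and two additive terms, neither of which can be removed. The same algorithm therefore competes with the Bayes-optimal policy of every exchangeable prior on such instances. We also give an explicit formula, tight up to constants, for the budget needed to make $O(m)$ errors.

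## 1 Introduction

In the *Thresholding Bandit Problem* (TBP) [11], a learner distributes $T$ pulls among $K$ arms and then reports, for each arm $i$, whether its mean $\theta_i$ reaches a threshold $\theta$. Tao, Blanco, Peng and Zhou [16] judge an algorithm $\mathbb A$ by its *aggregate regret* $\mathcal R^{\mathbb A}(I;T)$, the expected number of wrong reports on the instance $I$. Up to constant factors in regret and budget, their Logarithmic-Sample Algorithm (LSA) attains the minimax regret over all instances that share the gaps $\Delta_i=|\theta_i-\theta|$ of $I$.

This benchmark takes the worst case over the sides on which the arms lie. A screening task with ten anomalies among a million items thus counts as no easier than a balanced task with the same gaps. To capture everything about an instance except the names of its arms, we consider

$$\mathrm{OPT}^*(I,T)=\inf_{\mathbb A}\ \mathbb E_\pi\,\mathcal R^{\mathbb A}(\pi I;T),$$

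where $\pi I$ is $I$ with its arms in uniformly random order. The infimum ranges over all adaptive algorithms, including those that are built for $I$ and fail everywhere else. *Can a single algorithm match $\mathrm{OPT}^*$ on all instances?*

The obstacle is that the right amount of sampling for one arm now depends on how many arms lie on the *other* side, at each distance from the threshold. Those arms may be rare, and finding them is the problem we set out to solve.

**Related Work.** Ouhamma et al. [13] greatly improved the constants of [16] for a family of index policies. These policies see only the empirical gaps, so they cannot exploit any asymmetry between the two sides.

Asymmetry has been exploited in sparse recovery [8, 12]. With $k$ signals of strength $\Delta$, exact recovery takes about $\Delta^{-2}\big((K-k)\ln k+k\ln(K-k)\big)$ samples. Jamieson and Jain [9] attain this without knowing $k$, up to iterated logarithms, by using the current discoveries as a proxy for $k$. For top-$k$ identification, lower bounds with means known up to permutation appear in [5, 15]. Our quantity $s_i$ below adapts their per-arm bounds to a setting that tolerates $m$ errors.

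Gap entropy was introduced for fixed-confidence best arm identification [3, 4], and the conjectures about it were recently proved [1, 17]. We borrow two ideas from this line of work: allocating confidence to a scale in proportion to its cost, and deriving entropy lower bounds from disjoint windows of sample counts. Those lower bounds use the correctness of the algorithm on other instances, which our oracle need not have.

Finally, Chen, Lin and Zhou [6] study budget allocation for crowd labeling under a known prior. Competing with an oracle that knows the empirical distribution of the parameters is the viewpoint of Robbins' compound decision theory [14]. We know of no earlier characterization of $\mathrm{OPT}^*$, and of no algorithm shown to match it.

**Our Results and Contributions.** Call an instance *regular* if its arms are Bernoulli with means in $[1/4,3/4]$. The lower bound of [16] is proved on such instances. Let

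$$\eta(I,T)=\sum_{i}\exp(-2T\Delta_i^2),$$

which is Hoeffding's bound on the regret when *every* arm receives the *whole* budget. We introduce the Census-and-Label Algorithm (CLA) and prove that on every regular instance

$$\mathcal R^{\rm CLA}(I;O(T))\le O(1)\cdot\big(\mathrm{OPT}^*(I,T)+1\big)+3\eta(I,T).\tag{1}$$

The constants are universal, so no logarithmic factor is lost. Neither additive term can be dropped (Appendix C). In contrast, LSA can need $\Omega(K)$ times the budget of CLA (Section 5).

The proof goes through an explicit complexity $\Psi_m(I)$. A budget $O(\Psi_m)$ lets CLA make $O(m)+3\eta$ errors, for arbitrary rewards in $[0,1]$ (Theorem 1). On regular instances, even the oracle needs $\Omega(\Psi_m)$ pulls to make a small multiple of $m$ errors (Theorem 2). The lower bound rests on a change-of-measure inequality for shuffled instances, which never alters the multiset of means. It adapts the "clones" argument of Feldman, McMillan and Talwar [7] from differential privacy.

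**Organization.** Section 2 defines $\Psi_m$, Section 3 describes CLA, and Section 4 states and outlines its analysis. Section 5 gives examples. The appendices contain the proofs, with the lower bound in Appendix E.

## 2 Problem Formulation and Notation

Each arm $i\in S=[K]$ yields i.i.d. rewards in $[0,1]$ with mean $\theta_i$, and $\theta\in(0,1)$ is known. The *sign* $\sigma_i$ is $+$ if $\theta_i\ge\theta$ and $-$ otherwise. A possibly randomized algorithm with budget $T$ makes at most $T$ pulls and then labels every arm with a sign. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$.

Let $S_\sigma$ be the set of arms of sign $\sigma$, with gaps $a^\sigma_1\le a^\sigma_2\le\cdots$. The first $k$ arms in this order, with ties broken in a fixed way, are the *$k$ hardest* arms of that side. A number $x\in(0,1]$ has *scale* $j$ if $2^{-j-1}<x\le2^{-j}$, and $0$ has scale $\infty$. The scale of an arm is the scale of its gap. We also set

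$$F_\sigma(t)=\sum_{i\in S_\sigma}\exp(-t\Delta_i^2).$$

Fix an integer $m\ge1$. If some side has fewer than $m$ arms, put $\Psi_m=0$. Otherwise let

$$d=\max\{a_m^+,a_m^-\}>0,\qquad \bar\Delta_i=\max\{\Delta_i,d\},\qquad s_i=\max_{m\le k\le|S_{-\sigma_i}|}\frac{\ln(ek/m)}{\max\{\bar\Delta_i,\,a_k^{-\sigma_i}\}^2}.$$

Let $H_j$ be the sum of $\bar\Delta_i^{-2}$ over the arms for which $\bar\Delta_i$ has scale $j$, and let $H=\sum_jH_j$. We define

$$\Psi_m=\Psi_m(I)=\sum_{i\in S}s_i+\sum_{j:H_j>0}H_j\ln\frac{H}{H_j}.$$

The first sum is the cost of separating each arm from the opposite side. The second is a gap entropy, the cost of not losing hard arms while they pass through the coarser scales. Taking $k=m$ gives $s_i\ge\bar\Delta_i^{-2}$, so $\Psi_m\ge H\ge K$.

## 3 Our Algorithm

Suppose first that $F_+$ and $F_-$ are known. Inspect each arm after $t=1,2,4,\dots$ pulls, and let $y_t$ be its empirical mean minus $\theta$. Stop with label $\sigma$ once $y_t$ has sign $\sigma$ and $2ty_t^2\ge L_\sigma(t)$. By Hoeffding's inequality, the expected number of arms wrongly labeled $\sigma$ is at most $\sum_te^{-L_\sigma(t)}F_{-\sigma}(t)$. To make about $\lambda$ errors, we should therefore take

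$$L_\sigma(t)\approx\ln\frac{F_{-\sigma}(t)}{\lambda\,w(t)}$$

for some summable weights $w(t)$. LSA corresponds to one fixed boundary shared by both signs.

This idealized rule has three defects. First, $F_\pm$ and good weights are unknown, so we estimate them by a *census*. Second, arms very close to the threshold never stop, so we give them a *default* label once few arms of the other sign can be hiding among them. Third, the right default is unknown, so we try both and choose by a *duel*.

All procedures take an integer parameter $T\ge1$, and different calls use fresh samples.

**The census.** A single inexpensive test would swamp the count of a rare class with false positives. The following routine, similar to distilled sensing [8] and sequential thresholding [12], retests the survivors until their number stabilizes.

> **Algorithm 1:** $\mathrm{Sieve}(A,W,n)$, for a set of arms $A$ and an interval $W$.
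>
> Set $B_0=A$. For $k=1,2,\dots$:
> 1. Draw $kn$ new samples from each arm of $B_{k-1}$. Let $B_k$ contain those arms whose new average, minus $\theta$, lies in $W$.
> 2. If $|B_k|\ge|B_{k-1}|/2$, return $B_k$.

A call makes at most $n|A|\sum_kk2^{1-k}=4n|A|$ pulls.

> **Algorithm 2:** Census.
>
> Set $A_0=S$. For $j=0,1,\dots$:
> 1. If $A_j=\emptyset$, stop with $J=j$. Otherwise let $\ell_j=\ln\big(e+T/(4^j|A_j|)\big)$.
> 2. If $\sum_{l\le j}4^l|A_l|\ell_l>T$, stop with $J=j$.
> 3. With $\epsilon=2^{-j}$ and $n_j=\lceil256\cdot4^j\ell_j\rceil$, compute
>    - $P_j^+=\mathrm{Sieve}(A_j,[\epsilon/4,2\epsilon],n_j)$,
>    - $P_j^-=\mathrm{Sieve}(A_j,[-2\epsilon,-\epsilon/4],n_j)$,
>    - $A_{j+1}=\mathrm{Sieve}(A_j,[-\epsilon,\epsilon],n_j)$.

Since $\ell_j\ge1$ and $e^{-\ell_j}\le4^j|A_j|/T$, every run satisfies

$$\sum_{j<J}4^j|A_j|\ell_j\le T,\qquad\sum_{j<J}e^{-\ell_j}\le1.\tag{2}$$

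In particular, the census makes $O(T)$ pulls.

**Labeling.** We describe $\mathrm{Label}_-$, whose default is $-$. The procedure $\mathrm{Label}_+$ is its mirror image. Put

$$\hat F_+(t)=\sum_{j<J}|P_j^+|e^{-t/4^{j+1}},\qquad \hat F_-(t)=|A_J|+\sum_{j<J}|P_j^-|e^{-t/4^{j+1}},$$

$$w(t)=\sum_{j<J}e^{-\ell_j}\min\{t/4^j,\,4^j/t\}.$$

By (2), $w(t)\le1$, and $\sum_tw(t)\le3$ when $t$ ranges over powers of two. A *level* is a power of two $\lambda\in[1,K]$. Let $t_\lambda$ be the least $t\in\{1,2,4,\dots\}$ with $\hat F_+(t)\le\lambda$, and let

$$L_\sigma(t)=\ln\frac{\lambda+\hat F_{-\sigma}(t)}{\lambda\,w(t)}\in[0,\infty].$$

The *level-$\lambda$ test* stops arm $i$ at the first power of two $t=\tau_i(\lambda)$ at which one of the following rules applies, and uses the first applicable rule.

- **(R1)** If $y_t\neq0$ has sign $\sigma$ and $2ty_t^2\ge L_\sigma(t)$, output $\sigma$.
- **(R2)** If $t\ge t_\lambda$ and $y_t\le t_\lambda^{-1/2}$, output $-$.
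- **(R3)** If $t\ge T/\lambda$, output $-$.

$\mathrm{Label}_-$ runs the tests on all arms, from the largest level downward, reusing its samples between levels. It is allowed $C_1T$ pulls, where $C_1$ is a universal constant fixed in Appendix D.4. It returns the labels of the last completed level, or all $-$ if there is none. Each rule becomes harder to satisfy as $\lambda$ decreases. Hence level $\lambda$ is completed exactly when $\sum_i\tau_i(\lambda)\le C_1T$.

**Duels.** Given two labelings, Duel picks a uniformly random arm on which they disagree and pulls it $T$ times. It returns the labeling that agrees with the empirical sign of this arm. If the labelings coincide, it returns either.

> **Algorithm 3:** Census-and-Label Algorithm, $\mathrm{CLA}(T)$.
> 1. Run Census, then $\mathrm{Label}_-$ and $\mathrm{Label}_+$. Duel the two outputs.
> 2. Duel the two constant labelings.
> 3. Duel the two winners and output the result.

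$\mathrm{CLA}(T)$ always makes $O(T)$ pulls. We denote its aggregate regret by $\mathcal R^{\mathrm{CLA}(T)}(I)$.

## 4 Regret Upper Bound for CLA

**Theorem 1.** *There is a universal constant $C$ such that, for every instance $I$ and all integers $m,T\ge1$ with $T\ge C\Psi_m(I)$,*

$$\mathcal R^{\mathrm{CLA}(T)}(I)\le Cm+3\eta(I,T)\qquad\text{and}\qquad\mathrm{OPT}^*(I,CT)\le Cm.$$

The following converse is proved in Appendix E.

**Theorem 2.** *There is a universal constant $C$ such that, for every regular instance $I$ and all integers $m,T\ge1$ with $m\ge C(\mathrm{OPT}^*(I,T)+1)$, we have $\Psi_m(I)\le CT$.*

Applying Theorem 1 to the least $m$ allowed in Theorem 2 gives (1).

**Corollary 3.** *There is a universal integer $C$ such that, for every regular $I$ and every $T\ge1$,*

$$\mathcal R^{\mathrm{CLA}(CT)}(I)\le C\big(\mathrm{OPT}^*(I,T)+1\big)+3\eta(I,T).$$

**Remark 4.** Let $I$ be drawn from an exchangeable prior on regular instances. Every algorithm $\mathbb A$ satisfies $\mathbb E\,\mathcal R^{\mathbb A}(I;T)=\mathbb E\,\mathcal R^{\mathbb A}(\pi I;T)\ge\mathbb E\,\mathrm{OPT}^*(I,T)$. Hence

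$$\mathbb E\,\mathcal R^{\mathrm{CLA}(CT)}(I)\le C\big(\mathbb E\,\mathcal R^{\mathbb A}(I;T)+1\big)+3\,\mathbb E\,\eta(I,T).$$

This includes the Bayes-optimal policy, although CLA does not know the prior.

We now outline the proof of Theorem 1. If $\Psi_m=0$, a constant labeling makes fewer than $m$ errors. For the rest of this section assume that $\Psi_m>0$ and that $T/\Psi_m$ exceeds a sufficiently large universal constant. We also assume $d=a_m^+$ and analyze $\mathrm{Label}_-$. The case $d=a_m^-$ is the mirror image.

The first step controls the census. Consider a call of Sieve at stage $j$.

- An arm is *far* if $\theta_i-\theta$ is at distance at least $2^{-j}/8$ from $W$. The *excess* of the call is the size of its output if far arms form a strict majority of that output, and $0$ otherwise.
- The *targets* of the call that computes $P_j^\sigma$ are the arms of $A_j$ with sign $\sigma$ and scale $j$. The targets of the call that computes $A_{j+1}$ are the arms of $A_j$ with scale greater than $j$. An arm is *lost* if some call targets it but does not return it.

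For an integer $\rho\ge1$, let $\mathcal G_\rho$ be the event that both of the following hold:

1. The excesses of all calls sum to at most $\rho$.
2. For each $\sigma$ and each $\rho\le k\le|S_\sigma|$, at most half of the $k$ hardest arms of $S_\sigma$ are lost.

**Lemma 5.** $\Pr(\mathcal G_\rho)\ge1-12e^{-\rho/4}$.

This bound involves neither the number of arms nor the number of scales, which is why the additive constant in (1) is universal. On $\mathcal G_\rho$, the census is accurate up to about $\rho$ arms.

**Lemma 6.** *Let $m\le\rho\le K$ and $d_\rho=\max\{d,\sqrt{\rho/H}\}$. On $\mathcal G_\rho$, the following hold for all $t\geq0$.*

*(a) Either $A_J=\emptyset$ or $2^{-J}<d_\rho/4$.*

*(b) $F_\sigma(t)\le2\hat F_\sigma(t)+3\rho$ for both signs $\sigma$.*

*(c) $\hat F_+(t)\le10F_+(t/64)+\rho$ and $\hat F_-(t)\le10F_-(t/64)+2\,|\{i\in S_-:\Delta_i<d_\rho\}|+4\rho$.*

The second step controls one level of $\mathrm{Label}_-$. Generate an infinite sequence of labeling samples for each arm in advance. Let $X_\lambda$ count the arms for which, at some power of two $t$, rule (R1) or (R2) of level $\lambda$ applies with a wrong label. This includes times after $\tau_i(\lambda)$.

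**Lemma 7.** *Let $m\le\rho\le K$, and condition on any outcome of the census in $\mathcal G_\rho$. For every level $\lambda\ge28\rho$:*

*(a) $\mathbb EX_\lambda\lesssim\lambda$;*

*(b) level $\lambda$ is completed with probability at least $1-e^{-\lambda}$.*

The lemmas are proved and combined in Appendix D.

## 5 Examples

We compare the algorithms analytically, using Bernoulli arms and $\theta=1/2$.

**Setup 1 (two groups).** Take $s$ positive arms of gap $1/4$ and $K-s$ negative arms of gap $\epsilon\le1/4$, where $1\le s\le K/2$. For $m=1$ we have $d=1/4$, and

$$\Psi_1=16(K-s)\ln(es)+16s\ln(e(K-s))\le32K\ln(es).$$

By Theorem 1, CLA has regret $O(1)$ with $O\big(K\ln(es)+\epsilon^{-2}\ln K\big)$ pulls.

LSA, the APT algorithm [11], the index policies of [13] and uniform sampling all choose arms using only pull counts and empirical gaps. If they toss a fair coin when an empirical mean equals $\theta$, their regret depends only on the gaps. The lower bound of [16] states that, for any algorithm, any gaps in $(0,1/4]$ and any $T\ge K$, some Bernoulli instance with those gaps has regret at least

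$$\tfrac14\min\Big\{\sum_ie^{-16x_i\Delta_i^2}:x_i\ge0,\ \sum_ix_i=T\Big\}.$$

Each of these algorithms therefore has regret at least $(K/8)\exp(-32T\epsilon^2/K)$ here, and needs $\Omega(\epsilon^{-2}K\ln K)$ pulls for regret $O(1)$. Two cases stand out.

- For $\epsilon=1/4$ and $s=K^{o(1)}$, they make $K^{1-o(1)}$ errors at a budget where CLA makes $O(1)$.
- For $\epsilon=K^{-1/2}$ and $s=K/2$, they need $\Omega(K)$ times the budget of CLA.

**Setup 2 (many scales).** Take $m$ positive arms of gap $2^{-L}$, and $m4^{L-j}$ negative arms of gap $2^{-j}$ for each $2\le j\le L$. Then $\sum_is_i$ and $H$ are both of order $mL4^L$, while the entropy term is of order $H\ln L$. By Theorem 2, for large $m$, even the oracle pays the factor $\ln L$ to make a small multiple of $m$ errors.

## 6 Conclusion

For aggregate regret, knowing the multiset of means is worth only constant factors, apart from the two additive terms in (1). This holds even though the signs of the arms can change the required budget by a factor of order $K$. Our constants are very large, and CLA is not meant as a practical method in its present form. It would be interesting to obtain (1) with an anytime index policy as simple as LSA.

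## References

[1] P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[2] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

[3] L. Chen and J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.

[4] L. Chen, J. Li, and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.

[5] L. Chen, J. Li, and M. Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. *AISTATS*, 2017.

[6] X. Chen, Q. Lin, and D. Zhou. Statistical decision making for optimal budget allocation in crowd labeling. *JMLR*, 2015.

[7] V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*, 2021.

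[8] J. Haupt, R. Castro, and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory*, 2011.

[9] K. Jamieson and L. Jain. A bandit approach to multiple testing with false discovery control. arXiv:1809.02235, 2018.

[10] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. *ICML*, 2016.

[12] M. Malloy and R. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory*, 2014.

[13] R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. *NeurIPS*, 2021.

[14] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.

[15] M. Simchowitz, K. Jamieson, and B. Recht. The Simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

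[16] C. Tao, S. Blanco, J. Peng, and Y. Zhou. Thresholding bandit with optimal aggregate regret. *NeurIPS*, 2019. arXiv:1905.11046.

[17] J. Yao, J. Zhao, and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

# Appendix

## A Probability Tools

**Proposition 8 (Hoeffding).** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$, and let $M_t=\sum_{u\le t}(X_u-\mu)$. For $a,b,\epsilon\ge0$ and $n\geq1$,*

$$\Pr(\exists t:M_t\ge a+bt)\le e^{-8ab},\qquad\Pr(\exists t\ge n:M_t\ge\epsilon t)\le e^{-2n\epsilon^2}.$$

*The same bounds hold for $-M_t$.*

The first bound is Ville's inequality for the supermartingale $\exp(8bM_t-8b^2t)$. The second follows with $a=n\epsilon/2$ and $b=\epsilon/2$.

**Proposition 9 (Chernoff).** *If $X$ is a sum of independent variables in $[0,b]$ and $\mathbb EX\le\mu$, then $\mathbb Ee^{X/b}\le e^{2\mu/b}$, and hence $\Pr(X\ge3\mu)\le e^{-\mu/b}$.*

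**Proposition 10** ([10, Theorem 14.2 and Lemma 15.1]). *Let $\Pr$ and $\Pr'$ be the laws of an algorithm's run on arms $(\mathcal D_i)$ and $(\mathcal D_i')$, and let $N_i$ count the pulls of arm $i$. For every event $E$,*

$$\Pr(E)+{\Pr}'(\bar E)\ge\tfrac12\exp\Big(-\sum_i\mathbb E[N_i]\,D_{\rm KL}(\mathcal D_i\|\mathcal D_i')\Big).$$

Writing $\mathcal B(p)$ for the Bernoulli law, we have $D_{\rm KL}(\mathcal B(\frac12-\Delta)\|\mathcal B(\frac12+\Delta))\le16\Delta^2$ for $\Delta\le1/4$.

**Proposition 11.** *For $p\in[1/4,3/4]$ and an integer $n\ge0$, there is a distribution $Q$ on $\{0,1\}^n$ such that $\mathcal B(p)^{\otimes n}\ge0.99\,Q$ and*

$$\mathcal B(q)^{\otimes n}\ge e^{-21(1+n\delta^2)}Q\qquad\text{whenever }q\in[1/4,3/4]\text{ and }|q-p|\le\delta.$$

*Proof.* Let $Q$ be $\mathcal B(p)^{\otimes n}$ conditioned on $|\sum_ux_u-np|\le5\sqrt n$. This event has probability at least $0.99$ by Chebyshev's inequality. On it, the log-likelihood ratio of $q$ to $p$ is

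$$-nD_{\rm KL}(\mathcal B(p)\|\mathcal B(q))+\Big(\sum_ux_u-np\Big)\ln\frac{q(1-p)}{p(1-q)}\ge-6n\delta^2-30\sqrt n\,\delta\ge-15-21n\delta^2.\qquad\square$$

## B Properties of $\Psi_m$

Throughout this appendix, $\Psi_m>0$.

**Lemma 12.** *If $t\ge128s_i$, then $F_{-\sigma_i}(t/64)\le2m\,e^{t\bar\Delta_i^2/64}$. If also $\bar\Delta_i=a_m^{-\sigma_i}$, then $F_{-\sigma_i}(t/64)\le2m$.*

*Proof.* Write $a_k=a_k^{-\sigma_i}$. For $k\ge m$, the definition of $s_i$ gives

$$e^{-ta_k^2/64}\le e^{t\bar\Delta_i^2/64}\,e^{-t\max\{\bar\Delta_i,a_k\}^2/64}\le e^{t\bar\Delta_i^2/64}\Big(\frac m{ek}\Big)^2.$$

If $\bar\Delta_i=a_m$, the maximum equals $a_k$ and the first factor is not needed. Finally, $\sum_{k\ge m}(m/ek)^2\le m$, and the terms with $k<m$ contribute at most $m$. $\square$

**Lemma 13.** *Let $\varphi(x)=x\ln(e+T/x)$, with $\varphi(0)=0$. If*

$$0\le x_j\le2\sum_{l\ge j-2}4^{j-l}H_l+16\cdot4^{j-J}H\qquad(0\le j\le J),$$

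*then $\sum_{j\le J}\varphi(x_j)\lesssim\varphi(\Psi_m)$.*

*Proof.* The function $\varphi$ is increasing and concave, hence subadditive. For $c\ge1$ we have $\varphi(cx)\le c\varphi(x)$. For $0<c\le1$ we have $\varphi(cx)\le c(1+\ln\frac1c)\varphi(x)\le2\sqrt c\,\varphi(x)$. Summing geometric series gives $\sum_j\varphi(x_j)\lesssim\sum_l\varphi(H_l)+\varphi(H)$. Moreover,

$$\sum_l\varphi(H_l)\le\sum_lH_l\ln(H/H_l)+\varphi(H)\le\Psi_m+\varphi(H)\le2\varphi(\Psi_m).\qquad\square$$

## C Hard Instances for Every Algorithm

We show that neither additive term in (1) can be removed. Part (b) follows the arm-flipping scheme of [2].

**Proposition 14.** *Let $\theta=1/2$.*

*(a) For every algorithm, all $K,T$ and every $\Delta\in(0,1/4]$, there is a regular instance $I$ with all gaps equal to $\Delta$ such that $\mathrm{OPT}^*(I,\cdot)=0$ and $\mathcal R(I;T)\ge\eta(I,8T)/4$.*

*(b) Let $C\ge1$ be an integer. If an algorithm satisfies*

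$$\mathcal R(I;CT)\le C\,\mathrm{OPT}^*(I,T)+C\,\eta(I,T/C)+\delta$$

*for all regular $I$ and all $T$, then $\delta\ge\exp(-8^{1000C})$.*

*Proof.* (a) Consider the instance with all means $\frac12-\Delta$ and the instance with all means $\frac12+\Delta$. The oracle needs no samples on either. By Proposition 10, the two error probabilities of each arm sum to at least $\frac12e^{-16T\Delta^2}$. Now sum over the arms.

(b) Let $G=1000C$, $n=2^{20G}$ and $T=27n8^G$. For $1\le g\le G$, group $g$ has $n2^{-g}$ arms of gap $4^{-g}$, so $K<n$. In the instance $I_0$ all arms are negative. For an arm $i$ in a group $g\le G/2$, let $I_i$ be $I_0$ with the sign of $i$ reversed. Put $\Delta=4^{-g}$ and $\ell=8^{G-g}$.

We first show that $\mathrm{OPT}^*(I_i,T)\le3e^{-4\ell}$. The oracle samples each arm until $\sum_{u\le t}(X_u-\frac12)\le t\Delta/2-\ell/\Delta$, and then labels it $-$. If this has not happened by $t_1=2^{10G}$, it labels the arm $+$. If it runs out of budget, it answers arbitrarily.

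By Proposition 8, the test errs on the positive arm with probability at most $e^{-4\ell}$. Since $t_1\Delta^2\ge2^{8G}\ge4\ell$, its expected number of errors on negative arms is at most $Ke^{-t_1\Delta^2/8}\le e^{-4\ell}$. By Wald's identity, a negative arm of gap $b$ takes at most $(\ell/\Delta+1)/(b+\Delta/2)$ pulls in expectation. The expected total is thus at most

$$t_1+2\ell4^g\Big(\sum_{g'\le g}n2^{-g'}4^{g'}+\sum_{g'>g}n2^{-g'}\cdot2\cdot4^g\Big)\le t_1+8n8^G\le T/3.$$

By Proposition 9, running out of budget adds at most $Ke^{-T/(3t_1)}\le e^{-4\ell}$ errors. This proves the bound on $\mathrm{OPT}^*$.

Now run the given algorithm on $I_0$ with budget $CT$. Some group $g\le G/2$ receives at most $2CT/G$ pulls in expectation, so some arm $i$ in it receives at most $2CT2^g/(Gn)$. The divergence between the runs on $I_0$ and $I_i$ is then at most $864(C/G)\ell\le\ell$. On both instances $\eta(\cdot,T/C)\le n\exp(-2^{19G}/C)\le e^{-4\ell}$. Proposition 10 gives

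$$\tfrac12e^{-\ell}\le\mathcal R(I_0;CT)+\mathcal R(I_i;CT)\le5Ce^{-4\ell}+2\delta.$$

As $8^{G/2}\le\ell\le8^{G-1}$, we conclude that $\delta\ge e^{-\ell}/8\ge\exp(-8^G)$. $\square$

## D Missing Proofs in Section 4

### D.1 Proof of Theorem 1

We first analyze a duel. Suppose the two labelings are wrong on $x$ and $y$ of the arms where they disagree, with $x\le y$ and $y>0$. By Hoeffding's inequality, the worse labeling wins with probability at most $(x+\eta)/(x+y)$, where $\eta=\eta(I,T)$. This adds at most $x+\eta$ errors in expectation. So the expected number of errors of the winner is at most twice that of the better labeling, plus $\eta$.

After two rounds of duels, the regret of CLA is at most four times the regret of any of the four candidates, plus $3\eta$. It thus suffices to find a candidate with regret $O(m)$. Our choice will depend only on the multiset of means, so the oracle can make the same choice, and the bound on $\mathrm{OPT}^*$ follows too.

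If $\Psi_m=0$, take a constant labeling. Otherwise assume $d=a_m^+$ and take $\mathrm{Label}_-$. Let $\rho$ be the least integer at least $m$ for which $\mathcal G_\rho$ holds. Lemma 5 gives $\mathbb E\rho\le m+O(1)$. We condition on the census and show that the expected number of errors is $O(\rho)$.

If no level is at least $28\rho$, then $K<56\rho$ and we are done. Otherwise let $\lambda_0<56\rho$ be the least such level. By Lemma 7(b), the event that no level is completed contributes at most $Ke^{-K/2}\le1$.

Outside this event, let $\lambda'$ be the last completed level and put $\Lambda=\max\{\lambda',\lambda_0\}$. Whenever (R1) or (R2) applies at level $\lambda'$, it also applies at level $\Lambda$ with the same label. So these rules cause at most $X_\Lambda$ errors. Each arm stopped by (R3) has used at least $T/\lambda'$ pulls, so there are at most $C_1\Lambda$ such arms.

The variable $X_\lambda$ is a sum of independent indicators, so Lemma 7(a) gives $\mathbb EX_\lambda^2\lesssim\lambda^2$ for levels $\lambda\ge\lambda_0$. If $\Lambda=\lambda>\lambda_0$, then level $\lambda/2$ was not completed, which has probability at most $e^{-\lambda/2}$. By Cauchy–Schwarz,

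$$\sum_{\lambda\ge\lambda_0}\mathbb E\big[(X_\lambda+C_1\lambda)\mathbb I_{\{\Lambda=\lambda\}}\big]\lesssim\lambda_0+\sum_{\lambda>\lambda_0}\lambda e^{-\lambda/4}\lesssim\rho.\qquad\square$$

### D.2 Proof of Lemma 5

Let $p_j=e^{-\ell_j}/500$. This number is determined before stage $j$ draws any samples, and $\sum_{j<J}p_j\le1/500$ by (2). At step $k$ of a call in stage $j$, an average deviates from its mean by at least $2^{-j}/8$ with probability at most $2e^{-8k\ell_j}\le p_j^k$.

*Excess.* Let $Z$ be the excess of one call in stage $j$. Condition on the history before its step $k$, with $|B_{k-1}|=b\ge1$, and put $q=\lceil b/4\rceil$. If the call returns at this step with $Z>0$, then at least $q$ far arms have passed the step. This has probability at most $2^bp_j^{kq}\le(16p_j^k)^q$. Since $e^{Z/4}\le e^q$, the step contributes at most $(16ep_j^k)^q\le16ep_j^k$ to the expectation of $e^{Z/4}$.

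Summing over $k$ gives $\mathbb E[e^{Z/4}\mid\text{past}]\le1+44p_j$. So the running product of $e^{Z/4-44p_j}$ over the calls is a supermartingale. With three calls per stage, the total excess satisfies $\mathbb Ee^{Z_{\rm tot}/4}\le e^{132/500}\le2$. Hence $\Pr(Z_{\rm tot}>\rho)\le2e^{-\rho/4}$.

*Lost arms.* For a target, $\theta_i-\theta$ lies inside the interval $W$, at distance at least $2^{-j}/4$ from its endpoints. Each arm is a target of at most one call per stage. Generate the samples for all steps of stage $j$ at its start. An arm can be lost in this stage only if one of its averages deviates as above. Given the past, these deviation events are independent across arms and have probability at most $\sum_kp_j^k\le2p_j$.

Fix a set of $k$ arms, and let $V_j$ be the number of them lost in stage $j$. Proposition 9 gives $\mathbb E[e^{V_j}\mid\text{past}]\le e^{4kp_j}$. The same supermartingale argument yields $\mathbb Ee^{\sum_jV_j}\le e^{k/100}$. So more than half of the set is lost with probability at most $e^{-k/4}$. Summing over both signs and all $k\ge\rho$ gives at most $10e^{-\rho/4}$. $\square$

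### D.3 Proof of Lemma 6

We begin with three observations. First, the set

$$E_\rho=\{i\in S_+:\Delta_i<d_\rho\}\cup\{i\in S_-:d\le\Delta_i<d_\rho\}$$

has at most $\rho$ elements. If $d_\rho=d=a_m^+$, it has fewer than $m$. Otherwise each of its arms has $\bar\Delta_i<d_\rho$, so it has at most $Hd_\rho^2=\rho$.

Second, the output of a call has size at most its excess plus twice the number of arms that are not far. On $\mathcal G_\rho$ this gives

$$|A_j|\le2\,|\{i:\Delta_i<4\cdot2^{-j}\}|+\rho\qquad(j\le J),\tag{3}$$

$$|P_j^\sigma|\le2\,|\{i\in S_\sigma:2^{-j}/8<\Delta_i<4\cdot2^{-j}\}|+Z_j^\sigma\qquad(j<J),\tag{4}$$

where the excesses $Z_j^\sigma$ sum to at most $\rho$. The case $j=0$ of (3) is trivial.

Third, an arm of scale $j$ that is not lost belongs to $A_l$ for all $l\le\min\{j,J\}$. If $j<J$, it also belongs to $P_j^\sigma$, where $\sigma$ is its sign.

(a) Suppose that $A_J\ne\emptyset$ and $2^{-J}\ge d_\rho/4$. For $j\le J$ we have $4\cdot2^{-j}\ge d$. So for every arm counted in (3), $\bar\Delta_i$ has scale at least $j-2$. At most $4^{-l}H_l$ arms have $\bar\Delta_i$ of scale $l$. Also $4^J\rho\le16\rho/d_\rho^2\le16H$. Thus $x_j=4^j|A_j|$ satisfies the hypothesis of Lemma 13, and

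$$\sum_{j\le J}4^j|A_j|\ell_j=\sum_{j\le J}\varphi(x_j)\lesssim\Psi_m\ln(e+T/\Psi_m).$$

When $T/\Psi_m$ exceeds a large enough constant, the left side is therefore at most $T$. This contradicts the fact that the census stopped at $J$.

(b) Let $\nu_k$ count the arms that are not lost among the $k$ hardest of $S_\sigma$. Then $k\le\rho+2\nu_k$ for all $k\le|S_\sigma|$. Since $e^{-t\Delta^2}$ is nonincreasing in $\Delta$, summation by parts gives

$$F_\sigma(t)\le\rho+2\sum_{i\in S_\sigma\text{ not lost}}e^{-t\Delta_i^2}.$$

An arm of scale $j<J$ in this sum lies in $P_j^\sigma$ and contributes at most $e^{-t/4^{j+1}}$. The remaining arms lie in $A_J$. For $\sigma=-$, they are covered by the term $|A_J|$ of $\hat F_-$. For $\sigma=+$, part (a) shows that they lie in $E_\rho$, so there are at most $\rho$ of them.

(c) An arm is counted in (4) for at most five values of $j$, and for these values $4^{-j-1}\ge\Delta_i^2/64$. Hence

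$$\sum_{j<J}|P_j^\sigma|e^{-t/4^{j+1}}\le10F_\sigma(t/64)+\rho.$$

By (a), (3) and $|E_\rho|\le\rho$, we also have $|A_J|\le2\,|\{i\in S_-:\Delta_i<d_\rho\}|+3\rho$. $\square$

### D.4 Proof of Lemma 7

In this proof $t$ ranges over powers of two.

(a) Rule (R1) gives a wrong label to an arm $i\in S_\sigma$ at time $t$ only if its average deviates in the wrong direction by at least $\Delta_i+\sqrt{L_{-\sigma}(t)/(2t)}$. This has probability at most $e^{-L_{-\sigma}(t)}e^{-t\Delta_i^2}$. By Lemma 6(b), the sum over $i\in S_\sigma$ and $t$ is at most

$$\sum_tw(t)\frac{\lambda F_\sigma(t)}{\lambda+\hat F_\sigma(t)}\le2\lambda\sum_tw(t)\le6\lambda.$$

Rule (R2) is wrong only on positive arms. By Proposition 8, the probability that it ever applies to a positive arm $i$ is at most

$$\exp\big(-2(\Delta_i\sqrt{t_\lambda}-1)_+^2\big)\le e^{2-t_\lambda\Delta_i^2}.$$

These probabilities sum to at most $e^2F_+(t_\lambda)\le e^2(2\lambda+3\rho)\lesssim\lambda$.

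(b) Write $\tau_i=\tau_i(\lambda)$. Since $T\ge K\ge\lambda$, rule (R3) gives $\tau_i\le2T/\lambda$. We show that $\sum_i\mathbb E\tau_i\lesssim T$ by splitting the arms into three classes.

*Class 1: the arms of $E_\rho$ and the $\rho$ hardest arms of each side* (the whole side if it has fewer). There are at most $3\rho$ of these, so they use at most $6\rho T/\lambda\le T$ pulls.

*Class 2: the other negative arms with $\Delta_i<d$.* Here $\bar\Delta_i=a_m^+$. For $t\ge128s_i$, Lemmas 6(c) and 12 give $\hat F_+(t)\le20m+\rho\le\lambda$. Hence $t_\lambda\le256s_i$. For $t\ge t_\lambda$, rule (R2) gives $\Pr(\tau_i>t)\le e^{-2t/t_\lambda}$. Therefore $\mathbb E\tau_i\lesssim s_i$.

*Class 3: all remaining arms.* These have $\bar\Delta_i=\Delta_i\ge d_\rho$. Let $i$ be one of them, of scale $j$, and let $k$ count the arms on its side with scale at least $j$. Then $k>\rho$, so at least $k/2$ of these arms are not lost and lie in $A_{\min\{j,J\}}$. If $j\ge J$, then $A_J\ne\emptyset$, and Lemma 6(a) gives the contradiction $\Delta_i<d_\rho$. So $j<J$. The same count, applied to each side, shows that Class 3 has at most $2|A_j|$ arms of scale $j$.

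Let $t\ge128s_i$. If $i$ is positive, then

$$|\{i'\in S_-:\Delta_{i'}<d_\rho\}|\le e^{t\Delta_i^2/64}F_-(t/64).$$

So for either sign, Lemmas 6(c) and 12 give $\hat F_{-\sigma_i}(t)\le28\rho\,e^{t\Delta_i^2/32}$. If also $t\ge4^j$, then $w(t)\ge e^{-\ell_j}4^j/t$, and hence

$$L_{\sigma_i}(t)\le\ln2+t\Delta_i^2/32+\ell_j+\ln(4t\Delta_i^2).$$

This is at most $t\Delta_i^2/2$ once $t$ exceeds a universal multiple of $s_i+4^j\ell_j$. For such $t$, rule (R1) applies whenever $\sigma_iy_t\ge\Delta_i/2$, so $\Pr(\tau_i>t)\le e^{-t\Delta_i^2/2}$. Therefore $\mathbb E\tau_i\lesssim s_i+4^j\ell_j$.

Adding the three classes and using (2),

$$\sum_i\mathbb E\tau_i\lesssim T+\sum_is_i+\sum_{j<J}4^j|A_j|\ell_j\le3T.$$

So $\sum_i\mathbb E\tau_i\le C_2T$ for a universal integer $C_2\ge2$, which does not depend on $C_1$. Set $C_1=3C_2$. Given the census, the $\tau_i$ are independent. Proposition 9 with $b=2T/\lambda$ yields $\Pr(\sum_i\tau_i>C_1T)\le e^{-\lambda}$. $\square$

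## E The Lower Bound

Fix a regular instance, place its arms in uniformly random *positions*, and run any algorithm with a finite budget. The algorithm sees only positions. Let $N_i$ and $\hat\sigma_i$ be the number of pulls and the label received by the position that holds arm $i$.

The next lemma says that whatever is likely to happen to one arm must also happen to a fraction of the arms that could be mistaken for it.

**Lemma 15 (Shuffled change of measure).** *Let $n\ge0$ and $\mathcal P\subseteq[0,n]\times\{+,-\}$. Say that arm $i$ has $\mathcal P$ if $(N_i,\hat\sigma_i)\in\mathcal P$. Suppose that arm $x$ has $\mathcal P$ with probability at least $1/4$. Let $Y\subseteq S\setminus\{x\}$ satisfy $|\theta_y-\theta_x|\le\delta$ for all $y\in Y$. Then*

$$1+\mathbb E\,|\{y\in Y:y\text{ has }\mathcal P\}|\ \ge\ |Y|\,e^{-30(1+n\delta^2)}.$$

*Proof.* We may round $n$ down to an integer. Put $\gamma=e^{-21(1+n\delta^2)}$. It suffices to bound the left side below by $\gamma|Y|/400$, so assume $\gamma|Y|>400$.

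Take $Q$ from Proposition 11 with $p=\theta_x$. We can generate the first $n$ rewards of the arms as follows. Form a random set $G$ by including $x$ with probability $0.99$ and each $y\in Y$ with probability $\gamma$, independently. Arms in $G$ draw their first $n$ rewards from $Q$. The other arms draw from the residual distributions that make their laws correct. All later rewards are drawn as usual. By Chebyshev's inequality, with probability at least $0.98$ we have

$$x\in G\quad\text{and}\quad|G|\ge\gamma|Y|/2.\tag{5}$$

Condition on a set $G$ satisfying (5). Condition also on the algorithm's randomness, on the positions and rewards of all arms outside $G$, and on the first $n$ rewards at each remaining position. These last blocks are i.i.d. with law $Q$ wherever the arms of $G$ sit. So the assignment of $G$ to the remaining positions is still uniform.

Run the algorithm, and reveal which arm of $G$ occupies a position only when its $(n+1)$-st reward is requested. The run depends on the assignment only through the revealed arms. Hence, at all times, the unrevealed arms are uniformly assigned to the unrevealed positions. Let $G_0$ be the set of arms still unrevealed when the run ends. Let $M$ be the number of arms of $G$ that have $\mathcal P$. This number is determined by the run, and all these arms lie in $G_0$.

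If we go on to reveal the remaining positions in a fixed order, each revealed arm is uniform among those left. So the arms of $G$ appear in uniformly random order, with $G_0$ last. Therefore

$$\Pr\big(x\in G_0,\ |G_0|\le|G|/10\big)\le1/10.$$

At the end of the run, the conditional probability that $x$ has $\mathcal P$ equals $\mathbb I_{\{x\in G_0\}}M/|G_0|$. This is at most $10M/|G|$ when $|G_0|>|G|/10$. Removing the conditioning, we obtain

$$\frac14\le0.02+0.1+\frac{20\,\mathbb EM}{\gamma|Y|}.$$

Thus $\mathbb EM\ge\gamma|Y|/400$. Finally, $M\le1+|\{y\in Y:y\text{ has }\mathcal P\}|$. $\square$

*Proof of Theorem 2.* We may assume $\Psi_m>0$. Taking $C\ge2e^{300}$, we can choose an algorithm with budget $T$ whose regret $r$ on the shuffled instance satisfies $r+1\le e^{-300}m$. Let $c_i=\mathbb EN_i$, so that $\sum_ic_i\le T$. Call an arm *good* if it is mislabeled with probability at most $1/4$, and *bad* otherwise. At most $4r\le m/2$ arms are bad.

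**Step 1: the terms $s_i$.** Fix a good arm $x$ and an integer $m\le k\le|S_{-\sigma_x}|$. Put $\delta_k=\max\{\bar\Delta_x,a_k^{-\sigma_x}\}$. Suppose that $n$ satisfies

$$\Pr(N_x\le n,\ \hat\sigma_x=\sigma_x)\ge1/4.\tag{6}$$

Apply Lemma 15 with $\mathcal P=[0,n]\times\{\sigma_x\}$, with $Y$ the $k$ hardest arms of the opposite side, and with $\delta=2\delta_k$. Every arm of $Y$ that has $\mathcal P$ is mislabeled. So $1+r\ge k\exp(-30-120n\delta_k^2)$, which implies

$$n\delta_k^2\ge2+\frac{\ln(ek/m)}{120}.\tag{7}$$

By Markov's inequality, (6) holds for $n=4c_x$. Since $\delta_m=\bar\Delta_x$, we get

$$c_x\ge s_x/480\qquad\text{and}\qquad c_x\ge\bar\Delta_x^{-2}/2.$$

On the other hand, (7) fails for $k=m$ and $n=\bar\Delta_x^{-2}$, so (6) fails for this $n$. Excluding that event, the event that $x$ is mislabeled, and the event $N_x>4c_x$ leaves

$$\Pr\big(\bar\Delta_x^{-2}<N_x\le4c_x\big)\ge1/4.\tag{8}$$

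On each side, the $m$ hardest arms have $\bar\Delta_i=d$ and share the largest value of $s_i$ on that side. At least $m/2$ of them are good. So the bad arms contribute no more to $\sum_is_i$ than the good ones, and

$$H\le\sum_is_i\le960\,T.\tag{9}$$

**Step 2: the entropy.** Let $\mathcal J$ be the set of scales of $\bar\Delta_x$ over good arms $x$. For $j\in\mathcal J$, let $x_j$ minimize $c_x$ among the good arms with $\bar\Delta_x$ of scale $j$. Put $u_j=2c_{x_j}/4^j\ge1$. Following the counting scheme of [17], we show that few scales can be cheap:

$$|\{j\in\mathcal J:u_j\le u\}|\le e^{273u}\qquad\text{for all }u\ge1.\tag{10}$$

Let $q$ be half the size of this set, rounded down. Let $Y$ consist of the arms $x_j$ for its $q$ largest scales. For each of its $q$ smallest scales $j$, (8) gives $\Pr(4^j<N_{x_j}\le2u4^j)\ge1/4$. Apply Lemma 15 with $x=x_j$, $n=2u4^j$ and $\delta=2\cdot2^{-j}$ to get

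$$1+\mathbb E\,|\{y\in Y:4^j<N_y\le2u4^j\}|\ge q\,e^{-270u}.$$

A given number lies in at most $1+\log_4(2u)\le2u$ of these windows. Summing over the $q$ values of $j$ gives $q+2uq\ge q^2e^{-270u}$. Hence $q\le3ue^{270u}$, and (10) follows.

Sort $\mathcal J$ by increasing $u_j$, and give its $k$-th element the weight $w_j'=1/(2k^2)$. These weights sum to at most $1$, and (10) gives $\ln(1/w_j')\lesssim u_j$. Split $H_j=H_j'+H_j''$ into the contributions of good and bad arms. A good arm $x$ counted in $H_j'$ has $\bar\Delta_x^{-2}u_j\le8c_x$. Therefore

$$\sum_{j\in\mathcal J}H_j'\ln(1/w_j')\lesssim\sum_xc_x\le T.$$

Let $j_d$ be the scale of $d$. We have $H_j''\le m4^{j+1}$, and $H_j''=0$ for $j>j_d$. The weights $w_j''=2^{j-j_d-1}$, for $j\le j_d$, also sum to at most $1$, and

$$\sum_{j\le j_d}H_j''\ln(1/w_j'')\lesssim m4^{j_d}\le m/d^2\le H.$$

Finally, $z\ln(H/z)\le z\ln(1/w)+wH$ for all $z,w>0$. Applying this to each nonzero $H_j'$ and $H_j''$ gives

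$$\sum_jH_j\ln\frac H{H_j}\le\sum_jH_j'\ln\frac H{H_j'}+\sum_jH_j''\ln\frac H{H_j''}\lesssim T+H.$$

Together with (9), this proves $\Psi_m\lesssim T$. $\square$
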